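# The Maximal Order of Multi-Step Methods for Semilinear Partial Differential Equations with a Given Number of Factorizations and Linear Solves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-step methods, such as the Newton–Jarratt-like method of order $2m+1$, aim to obtain a high order from few factorizations. We determine the highest possible order for a scalar equation $Lx+f(z,x)=g$ when only the linear problems are counted. The equation is assumed to be smooth and locally well posed, with $f_{xx}$ not identically zero along the solution. The operator $L$ either has a principal symbol that is not a power of a linear form (Laplace, wave, biharmonic), or is an evolution operator such as the heat operator. We consider finite schemes with smooth rules, acting on the undiscretized equation. A scheme may be designed for the given $L$ and $f$. It may use pointwise operations, derivatives and arbitrary smoothly varying scalar parameters at no cost, and it may solve any well-posed linear differential systems with nondegenerate principal symbol. If the linear operators are chosen in $k$ stages, and stage $i$ has $s_i$ rounds of solves, then the maximal order is exactly $(s_1+1)\cdots(s_k+1)$. Thus the methods of Newton and Shamanskii are optimal in this class. The bound fails for ordinary differential equations and can fail for nonlinearities that depend on the gradient.

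**Keywords:** multi-step methods; frozen Jacobian; maximal order; semilinear partial differential equations; lower bounds

**MSC:** 65J15; 65H10; 47J25; 65Y20

## 1. Introduction

Many large nonlinear systems come from an equation of the form

$$F(x):=Lx+f(\cdot,x)-g=0, \tag{1}$$

where $L$ is a linear differential operator and $f$ acts pointwise. Values of $F$ and of its derivatives are then cheap, and most of the work goes into linear problems. Newton's method reaches order $2^s$ with $s$ factorizations and $s$ solves. The frozen-derivative method of Traub and Shamanskii [1,2] reaches order $s+1$ with one factorization and $s$ solves.

Much effort has gone into getting more from one factorization. Sharma and Kumar [3] proposed the following method of order $2m+1$:

$$\begin{aligned}
&c=F'(x)^{-1}F(x),\qquad A=F'(x)^{-1}F'\big(x-\tfrac23c\big),\qquad y_1=x-c+\tfrac34(A-I)c,\\
&y_j=y_{j-1}-\tfrac12(5I-3A)F'(x)^{-1}F(y_{j-1}),\quad j=2,\dots,m,\qquad x^+=y_m .
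\end{aligned} \tag{2}$$

Argyros, Shakhno and Shakhov [4] studied (2) in Banach spaces. They compared it with the frozen-derivative method on the Lane–Emden and Klein–Gordon equations, recording the factorizations and solves of each method, as in [5]. Other methods built for (1) gain three orders per step with three solves [6], or four orders with four solves [7].

**Motivation.** These counts raise three questions.

(P$_1$) In each of these frozen methods, one more solve gives one more order. Can a better accelerator give more?

(P$_2$) If new operators may be factorized, can any method do better than Newton's method per linear solve?

(P$_3$) The equation is known explicitly. Can one profit from the particular $L$ and $f$, for instance by a change of unknown or by solving auxiliary linear problems?

The theory of optimal order does not answer them. The Kung–Traub conjecture [8], recently proved by Colbrook [9], and its counterpart for systems, proved by Castro Marín [10], count evaluations of an unknown function. They impose no limit when evaluations are free. Kung's bound [11] does apply to a known equation, but it counts multiplications and divisions in scalar rational iterations.

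The closest idea is due to Esparza, Kiefer and Luttenberger [12]. They showed that Newton's iterates over semirings collect the derivation trees of bounded Strahler number. This does not give a lower bound for a fixed differential equation, because the product rule creates identities between different trees. Such identities can be powerful. In one independent variable, they allow nested quadratures to double the order repeatedly [13,14].

**Novelty.** For the equations satisfying conditions (C$_1$)–(C$_3$) below, and for the finite schemes with smooth rules of Definition 1, we prove the following.

(P$_1$)′ One factorization and $s$ rounds of solves give order at most $s+1$, however many right-hand sides each round contains. Method (2) attains this bound with $s=2m$.

(P$_2$)′ With $k$ factorization stages of $s_1,\dots,s_k$ rounds, the maximal order is exactly $\prod_i(s_i+1)$. In particular, $s$ rounds never give order above $2^s$.

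(P$_3$)′ These bounds hold for each pair $L,f$ separately. They allow derivatives of all orders, memory, coupled auxiliary systems, and scalar parameters computed from the exact solution.

To our knowledge, no bound of this kind was known for a fixed partial differential equation. Besides the tree argument of [12], the proof borrows three general ideas: higher-order linearization from inverse problems [15], the use of resonant frequencies as an obstruction [16], and iterated residues [17]. The main new step is a test configuration on which the identities between trees cannot help a scheme.

Section 2 describes the schemes and states the theorem. Section 3 proves the order bound. Section 4 contains examples, and Section 5 the conclusions.

## 2. Schemes and Their Maximal Order

Let $\Omega$ be a smooth bounded domain in $\mathbb R^d$, or the product of a bounded time interval and a torus. Let $X=C^\infty(\overline\Omega)$, with its Fréchet topology. A map is called smooth if all its iterated directional derivatives exist and are jointly continuous.

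Initial and boundary conditions are described by a closed subspace $X_0\subset X$ that contains $C_c^\infty(\Omega)$. The unknown lies in a fixed translate $X_1$ of $X_0$. The coefficients of $L$ lie in $X$, and $f$ is smooth on $\overline\Omega\times\mathbb R$. Primes on $f$ denote derivatives in its last argument. Set $\mathcal N(x)=Lx+f(\cdot,x)$.

Suppose:

**(C$_1$)** The operator $L$ is of one of two types.

- *Type I.* It has order $\nu\ge2$, and at no point of $\Omega$ is its principal symbol a constant multiple of a power of a complex linear form.
- *Type II.* It equals $\partial_t+L'$, where $L'$ contains only derivatives in the other variables and has order exactly $\nu\ge2$ at every point. In this case $\partial_t$ counts as $\nu$ derivatives in all orders and principal symbols below.

**(C$_2$)** There is a nonempty open set $\mathcal Y\subset X_1$ such that $\mathcal N$ maps a neighborhood of each $y\in\mathcal Y$ onto an open subset of $X$, with a smooth inverse.

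**(C$_3$)** For each $y\in\mathcal Y$ there is $z\in\Omega$ with $f''(z,y(z))\ne0$.

We write $P(z,\omega)$ for the principal symbol of $L$, obtained by replacing $\partial_j$ with $i\omega_j$ in the terms of top order. By (C$_2$), the operator $F'(y)=L+f'(\cdot,y)$ is an isomorphism from $X_0$ onto $X$.

A method receives a starting point $y$ and a right-hand side $g$. We write $g=\mathcal N(y)+\varepsilon r$, so that $F(y)=-\varepsilon r$, and we give the method $\varepsilon$ and $r$ separately. This extra information can only help it.

**Definition 1.** Let $\mathcal D\subset\mathcal Y\times X$ be nonempty and open. A *scheme* is a fixed finite sequence of *variables*. Each variable is a smooth $X$-valued function of $(\varepsilon,y,r)$ near $\{0\}\times\mathcal D$, and numbers are regarded as constant functions. The first variables are $\varepsilon,y,r$, and the last is the output $x^+$. New variables come from the following operations.

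(O$_1$) Form $\Phi(z,w_1(z),\dots,w_l(z))$ from earlier variables, where $\Phi$ is smooth near the values of its arguments.

(O$_2$) Take a partial derivative of an earlier variable with respect to $z$.

(O$_3$) Introduce any number that depends smoothly on $(\varepsilon,y,r)$.

(O$_4$) Divide by $\varepsilon$ an earlier variable that vanishes on $\{0\}\times\mathcal D$.

(O$_5$) Solve $Mw=\varphi$ for $w\in Z$. Here $M$ is an $l\times l$ linear differential system of any order. Its coefficients and the components of $\varphi$ are earlier variables, and $Z\subset X^l$ is a fixed closed subspace containing $C_c^\infty(\Omega)^l$. At $\varepsilon=0$, we require that $M:Z\to X^l$ be bijective and that the determinant of its principal symbol be a nonzero polynomial in $\omega$ at each $z\in\Omega$.

Operations (O$_1$)–(O$_4$) are free and may occur anywhere. The scheme has *schedule* $(s_1,\dots,s_k)$ if it consists of $k$ stages of the following kind. Stage $i$ begins by fixing finitely many operators $M$ whose coefficients are already available. This step represents their factorization. The stage then performs $s_i\ge1$ *rounds*. A round consists of finitely many simultaneous solves, with operators fixed in this or an earlier stage and right-hand sides available before the round.

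**Remark 1.** Values of $F$, and the action of its derivatives on variables, are free. The operators in (O$_5$) include Jacobians, combinations such as $3F'(w)-F'(y)$, divided differences, and Halley's operator. Operation (O$_3$) includes inner products, and also line-search or extrapolation coefficients wherever they are smooth. For example, if $F(w)$ vanishes at $\varepsilon=0$, then $\langle F(w),F(y)\rangle/\langle F(y),F(y)\rangle$ is smooth in $(\varepsilon,y,r)$ for $r\neq0$. All earlier variables remain available, so memory is allowed.

**Definition 2.** Given $(x^*,r)\in\mathcal D$, put $g=\mathcal N(x^*)$, so that $F(x^*)=0$, and let

$$x_0=x^*-\varepsilon F'(x^*)^{-1}r . \tag{3}$$

Run the scheme with the inputs $\varepsilon$, $x_0$ and $-F(x_0)/\varepsilon=r+O(\varepsilon)$. It has *order at least $q$* if $\|x^+-x^*\|_\infty=O(|\varepsilon|^q)$ for every $(x^*,r)\in\mathcal D$.

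The usual estimate $\|x^+-x^*\|\le C\|x_0-x^*\|^q$, in any $C^j$ norms, implies this property.

**Theorem 1.** *Suppose that (C$_1$)–(C$_3$) hold, and set*

$$p=(s_1+1)(s_2+1)\cdots(s_k+1).$$

*(a) For every scheme with schedule $(s_1,\dots,s_k)$, there is a dense set of pairs $(x^*,r)\in\mathcal D$, with $r\neq0$, for which the starting points (3) give*

$$\|x^+-x^*\|_\infty\ge C\,\|x_0-x^*\|_\infty^{\,p}$$

*for some $C>0$ and all small $\varepsilon$. Hence no such scheme has order greater than $p$.*

*(b) The Newton–Shamanskii scheme with this schedule has order $p$.*

Part (a) is proved in Section 3. Part (b) is classical [1,2], and we recall the argument.

**Proof of (b).** A stage that starts at $w_0$ performs the steps $w_{j+1}=w_j-F'(w_0)^{-1}F(w_j)$. They satisfy

$$w_{j+1}-x^*=F'(w_0)^{-1}\Big[(w_j-x^*)\int_0^1\big(f'(\cdot,w_0)-f'(\cdot,x^*+\theta(w_j-x^*))\big)\,d\theta\Big].$$

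If $w_0-x^*=O(\varepsilon^a)$ in $X$, induction gives $w_j-x^*=O(\varepsilon^{(j+1)a})$. So stage $i$ multiplies the order by $s_i+1$. □

**Corollary 1.** *Under (C$_1$)–(C$_3$), consider schemes with $k$ stages and $s$ rounds in total.*

1. *If $s=qk+j$ with $0\le j<k$, the maximal order is $(q+1)^{k-j}(q+2)^j$. It equals $s+1$ for $k=1$, and it never exceeds $2^s$.*
2. *If a round costs $1$ and fixing the operators of a stage costs $C\ge0$, the largest efficiency index $(\text{order})^{1/\text{cost}}$ over all schedules is $\max_{j\ge1}(j+1)^{1/(C+j)}$. Shamanskii's method attains it.*

**Proof.** A product of positive integers with a fixed sum is largest when the factors differ by at most one, and $s_i+1\le2^{s_i}$. For the second item, the ratio $\sum_i\log(s_i+1)/\sum_i(C+s_i)$ is at most the largest ratio of corresponding terms. □

## 3. Proof of the Order Bound

We perturb the data by rapidly oscillating waves. The responses of the scheme and of the exact solution are then described by rational functions of the frequencies. We construct a residue that vanishes for the scheme but not for the solution.

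### 3.1. Reduction to One Taylor Coefficient

Let $x(\varepsilon,y,r)$ be the solution near $y$ of $\mathcal N(x)=\mathcal N(y)+\varepsilon r$, and put

$$E_j(y,r)=\partial_\varepsilon^j(x^+-x)\big|_{\varepsilon=0}.$$

It suffices to show that $E_p$ does not vanish identically on any nonempty open set $\mathcal D'\subset\mathcal D$. Indeed, let $q\le p$ then be the least index with $E_q\not\equiv0$ on $\mathcal D'$. Choose $(x^*,r)\in\mathcal D'$ with $r\ne0$ and $E_q(x^*,r)\ne0$. For the inputs of Definition 2 the exact solution is $x^*$, and Taylor's formula gives

$$x^+-x^*=\varepsilon^qE_q(x^*,r)/q!+O(\varepsilon^{q+1}).$$

This implies (a).

Assume from now on, for a contradiction, that $E_p\equiv0$ on $\mathcal D'$. Choose $(\bar y,\bar r)\in\mathcal D'$ and $z_0\in\Omega$ with $f''(z_0,\bar y(z_0))\ne0$. By moving $z_0$ slightly and adding a small test function to $\bar y$, we can reach every point near $(z_0,\bar y(z_0))$. We may therefore assume that one of the following also holds:

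- **Case A:** $f'''(z_0,\bar y(z_0))\ne0$.
- **Case B:** $f'''$ vanishes in a neighborhood of $(z_0,\bar y(z_0))$.

### 3.2. High-Frequency Expansions

Let $V=\{1,\dots,N\}$, with $N=5p-2$, be a set of labels. Split it as $V=R\sqcup Y$ with $|R|=p$. Give each label a frequency $\omega_v\in\mathbb R^d$, and write $\omega_S=\sum_{v\in S}\omega_v$.

Let $Q(z,\cdot)$ be the product of $P(z,\cdot)$ and the determinants of the principal symbols of all operators in the scheme, taken at $(0,\bar y,\bar r)$. It is a nonzero polynomial, homogeneous in type I and weighted homogeneous in type II. Hence there are a small ball $\Omega_0\Subset\Omega$ around $z_0$ and a nonempty open set $\mathcal W\subset(\mathbb R^d)^N$ such that

$$Q(z,\omega_S)\ne0\qquad(z\in\Omega_0,\ \omega\in\mathcal W,\ \emptyset\ne S\subset V).$$

In particular, these $\omega_S$ are nonzero. In Case B, we take $\Omega_0$ so small that $f^{(j)}(z,\bar y(z))=0$ on $\Omega_0$ for all $j\ge3$. Fix $\chi\in C_c^\infty(\Omega_0)$ with $\chi=1$ near $z_0$.

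For large $\lambda$, put $e_S(z)=\exp(i\,z\cdot\delta_\lambda\omega_S)$. Here $\delta_\lambda$ multiplies each component by $\lambda$, except that in type II it multiplies the time component by $\lambda^\nu$.

For a variable $w$, let $w_{S,j}$ be the following mixed derivative at $(0,\bar y,\bar r)$. We differentiate $j$ times in $\varepsilon$, and once in the direction $\chi e_{\{v\}}$ for each $v\in S$. This direction perturbs $r$ if $v\in R$, and $y$ if $v\in Y$. Complex directions are handled by multilinearity. The functions $w_{\emptyset,j}$ do not depend on $\lambda$ or $\omega$.

A *family on $S$* is a collection $T$ of nonempty subsets of $S$, any two of which are nested or disjoint. For $S\neq\emptyset$ we use two kinds of terms.

- A *$T$-term on $S$* is a function
$$\lambda^l\,e_S\,\frac{H(z,\omega)}{\prod_{S'\in T}Q(z,\omega_{S'})^{q}},$$
where $l\in\mathbb Z$, $q\ge0$, and $H$ is a polynomial in $\omega$ with coefficients in $C_c^\infty(\Omega_0)$.
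- A *side term on $S$* is a function $\gamma(\lambda)e_{S'}\psi$ with $S'\subsetneq S$. Here $\gamma$ grows at most polynomially, $\psi$ is smooth on $\overline\Omega$ and independent of $\lambda$, and $\psi\in C_c^\infty(\Omega_0)$ if $S'\ne\emptyset$. Both $\gamma$ and $\psi$ may depend on $\omega$.

An *expansion on $S$* of a function is a formal series of $T$-terms, possibly with different families $T$, that has two properties. First, the exponents $l$ are bounded above, and each occurs finitely often. Second, for every $\omega\in\mathcal W$ and every $J$, each sufficiently long partial sum differs from the function by a finite sum of side terms and a remainder that is $O(\lambda^{-J})$ in $C^J(\overline\Omega)$.

The coefficient of $\lambda^le_S$ in an expansion is unique. To see this, integrate against $\psi\,\overline{e_S}$ with $\psi\in C_c^\infty(\Omega_0)$. Every side term then contributes $O(\lambda^{-\infty})$, because $\omega_{S\setminus S'}\ne0$.

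**Lemma 1.** *Every $w_{S,j}$ with $S\ne\emptyset$ has an expansion on $S$. The families that occur, called the families of $w$, can be chosen to obey these rules.*

*(i) The families of $\varepsilon,y,r$ are empty.*

*(ii) Each family of a result of (O$_1$)–(O$_4$) is a union of families of its arguments on pairwise disjoint sets.*

*(iii) Each family on $S$ of a result of (O$_5$) has the form*

$$T_0\cup T_1\cup\dots\cup T_l\cup\big(\{S_0\cup\dots\cup S_i:\ 0\le i\le l\}\setminus\{\emptyset\}\big), \tag{4}$$

*where $S=S_0\sqcup\dots\sqcup S_l$. For $i\ge1$, $T_i$ is a family on $S_i\ne\emptyset$ of a coefficient of $M$. Either $T_0$ is a family on $S_0$ of a component of $\varphi$, or $S_0$ and $T_0$ are empty.*

**Proof.** Rule (i) is immediate. Differentiation in $z$, and multiplication by a fixed smooth function, preserve expansions and their families.

Consider a product of expansions on disjoint sets. A $T$-term times a $T'$-term is a $(T\cup T')$-term. For fixed $\omega$, any product that involves a side term is a side term. The remainders are controlled because both factors grow at most polynomially in each $C^J$ norm. The chain rule therefore gives (ii) for (O$_1$), and (O$_2$) is already covered.

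For (O$_3$), the number $w_{S,j}$ is the value of a continuous multilinear form on the functions $\chi e_{\{v\}}$. It grows at most polynomially, so it is a side term with $S'=\emptyset$. For (O$_4$), we have $(w/\varepsilon)_{S,j}=w_{S,j+1}/(j+1)$.

For (O$_5$), let $\bar M$ be the operator at $(0,\bar y,\bar r)$, and let $\mu$ be its order. For nonempty $S$,

$$\bar M(e_S\psi)=e_S\sum_{i=0}^{\mu}\lambda^{\mu-i}M_i\psi .$$

The $M_i$ are differential operators that depend polynomially on $\omega_S$, and $M_0$ is the principal symbol matrix at $\omega_S$. Given $\psi$ with compact support in $\Omega_0$, define

$$\sigma_0=M_0^{-1}\psi,\qquad \sigma_n=-M_0^{-1}\sum_{1\le i\le\min(n,\mu)}M_i\sigma_{n-i}. \tag{5}$$

The function $e_S\sum_{n\le n_0}\lambda^{-\mu-n}\sigma_n$ has compact support, so it lies in $Z$. Its image under $\bar M$ differs from $e_S\psi$ by $O(\lambda^{-J})$ in $C^J$ once $n_0$ is large. Since $\bar M^{-1}$ is continuous, (5) gives the asymptotic series of $\bar M^{-1}(e_S\psi)$.

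It follows that $\bar M^{-1}$ takes a $T$-term on $S$ to a series of $(T\cup\{S\})$-terms. It takes a side term to side terms, up to a remainder of any prescribed order. Indeed, for $S'\ne\emptyset$ we use (5) with $S'$ in place of $S$, and for $S'=\emptyset$ we apply $\bar M^{-1}$ to $\psi$.

Finally, differentiating $Mw=\varphi$ gives

$$\bar M\,w_{S,j}=\varphi_{S,j}-\sum_{(S',j')\ne(\emptyset,0)}\binom{j}{j'}M_{S',j'}\,w_{S\setminus S',\,j-j'},$$

where $M_{S',j'}$ is obtained by differentiating the coefficients. Induction on $|S|+j$ yields the expansion and rule (iii). □

### 3.3. A Tree That the Scheme Cannot Produce

Let $\bullet$ be the tree with one node. Let $\tau'\vee\tau''$ be the binary tree whose root has the subtrees $\tau'$ and $\tau''$.

We say that every member of a family $T$ *carries* $\bullet$. A member $S$ *carries* $\tau'\vee\tau''$ if two disjoint members of $T$ contained in $S$ carry $\tau'$ and $\tau''$, respectively. The family *contains* a tree if one of its members carries it.

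Let $s=s_1+\dots+s_k$. For $0\le j<s$, let $j^*$ be the number of rounds completed before the stage to which round $j+1$ belongs. Define

$$\tau_0=\bullet,\qquad \tau_{j+1}=\tau_j\vee\tau_{j^*},\qquad \tau=\tau_s .$$

Stage $i$ multiplies the number of leaves by $s_i+1$, so $\tau$ has exactly $p$ leaves. A family that contains $\tau_j$ also contains $\tau_i$ for all $i\le j$.

**Lemma 2.** *No family of a variable available after $j$ rounds contains $\tau_j$. In particular, no family of $x^+$ contains $\tau$.*

**Proof.** Before the first round all families are empty. A union of families on disjoint sets contains a tree only if one of them does, so free operations preserve the assertion.

Consider a family (4) produced in round $j+1$, and call the nonempty sets $S_0\cup\dots\cup S_i$ its *chain*. By induction, $T_0$ does not contain $\tau_j$. The coefficients were available after $j^*$ rounds, so $T_1,\dots,T_l$ contain neither $\tau_{j^*}$ nor $\tau_j$.

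A member outside the chain lies in one block $S_i$. It contains no chain member, since such a member would have to equal $S_i$. Thus all members contained in it belong to $T_i$, and any tree that it carries is contained in $T_i$.

Suppose that disjoint members $S'$ and $S''$ carry $\tau_j$ and $\tau_{j^*}$. By the preceding paragraphs, $S'$ is in the chain, so $S'\supset S_0$. Then $S''$ is outside the chain and lies in a block $S_i$ with $i\ge1$. Hence $T_i$ contains $\tau_{j^*}$, which is a contradiction. □

### 3.4. The Test Configuration

Assign two labels $a_n,b_n\in Y$ to each of the $2p-1$ nodes $n$ of $\tau$. Assign one label $c_n\in R$ to each leaf. This uses all $N$ labels. The children of an internal node $n$ are denoted by $n'$ and $n''$.

Define a tree $\Gamma$ on $V\cup\{0\}$, rooted at $0$, as follows:

- The parent of $a_n$ is $b_n$. These edges have color 2, and all other edges have color 1.
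- If $n$ is internal, the parent of $b_{n'}$ and of $b_{n''}$ is $a_n$.
- If $n$ is a leaf, the parent of $c_n$ is $a_n$.
- If $n$ is the root of $\tau$, the parent of $b_n$ is $0$.

Let $D_v$ consist of $v$ and its descendants, and give $v$ the color of the edge above it. Put

$$B_n=D_{a_n},\qquad C_n=D_{b_n}=B_n\cup\{b_n\},$$

$$T_\Gamma=\{D_v:v\in V\},\qquad T^*=T_\Gamma\cup\{C_{n'}\cup C_{n''}: n\text{ internal}\}.$$

We identify subsets of $V$ with their indicator vectors, and vectors in $\mathbb R^N$ with functions on $V\cup\{0\}$ that vanish at $0$. For any tree on $V\cup\{0\}$ rooted at $0$, the descendant sets form a basis of $\mathbb R^N$. The coordinate of a function $\phi$ at $v$ is $\phi(v)-\phi(\text{parent of }v)$. Consequently, the descendant sets of a set of edges span exactly the functions that are constant along all the other edges.

Let $U_i$ be the span of the $D_v$ of color $i$. Then $\mathbb R^N=U_1\oplus U_2$, and $U_1$ consists of the functions with $\phi(a_n)=\phi(b_n)$ for all $n$.

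In type I, call a nonempty set *resonant* if it lies in $U_1$ or in $U_2$. In type II, call it resonant if it belongs to $T_\Gamma$. A family is *full* if its resonant members span $\mathbb R^N$.

**Lemma 3.** *A full family includes every $B_n$ as a member, and hence contains $\tau$. All its resonant members belong to $T^*$.*

**Proof.** If every $B_n$ is a member, then by induction $B_n$ carries the subtree of $\tau$ at $n$. In type II, fullness means $T\supset T_\Gamma$, and the lemma follows.

In type I, choose bases $T_1\subset T$ of $U_1$ and $T_2\subset T$ of $U_2$. Together they form a family of $N$ independent sets. Each of these sets has an element lying in none of the smaller ones, for otherwise it would be a disjoint union of smaller ones. Different sets have different such elements, so each has exactly one. Therefore $T_1\cup T_2$ is the family of descendant sets of a tree $\Gamma'$ on $V\cup\{0\}$. Color its edges 1 or 2 accordingly.

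In either tree, two vertices are joined by a path of color 2 exactly when no function in $U_1$ separates them. The same holds with the colors exchanged. So $\Gamma$ and $\Gamma'$ have the same components in each color.

The nontrivial components of color 2 are the pairs $\{a_n,b_n\}$, so these pairs are precisely the edges of color 2 in $\Gamma'$. Deleting such an edge splits both trees in the same way, because their components of color 1 agree. Thus $T_2$ consists of the sets $B_n$. Any member of $T$ in $U_2$ can be included in the basis $T_2$, so $T$ has no other member in $U_2$.

Now let $S\in T$ lie in $U_1$, so that $S$ contains both or neither of $a_n,b_n$ for each $n$. If $S$ meets $C_n$, it meets $B_n$. If moreover $S\not\subset B_n$, then $S\supset B_n$, and so $S\supset C_n$.

If no $B_n$ contains $S$, this observation at the root gives $S=V$. Otherwise, take the smallest $B_n$ containing $S$. Then $b_n\notin S$, so $a_n\notin S$. If $n$ is a leaf, $S=\{c_n\}$. If $n$ is internal, the observation applied to $n'$ and $n''$ shows that $S$ is $C_{n'}$, $C_{n''}$ or their union. In every case $S\in T^*$. □

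### 3.5. A Residue That Detects Full Families

From now on, $P$ and $Q$ are evaluated at $z_0$, and the frequencies may be complex. We restrict them to a plane with coordinates $(\xi,\eta)$ on which $Q\not\equiv0$.

The vectors $\omega_{D_v}$ may be prescribed freely. If $S=\sum_v\iota_vD_v$, then $\iota_v\in\{0,\pm1\}$ and $\omega_S=\sum_v\iota_v\omega_{D_v}$. We introduce complex variables $\zeta_v$ and positive constants $\kappa_v$, and write $\zeta_S=\sum_v\iota_v\zeta_v$. The constants are *generic*: they avoid the zeros of finitely many nonzero polynomials that arise below.

*Type I.* The squarefree part of $P$ has degree at least two, and its restriction to a generic plane is squarefree. On such a plane, take two independent linear factors of $P$ as the coordinates $\xi,\eta$. Set

$$\omega_{D_v}=(\zeta_v,\kappa_v)\ \text{ for color 1},\qquad \omega_{D_v}=(\kappa_v,\zeta_v)\ \text{ for color 2}.$$

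On the plane, $Q$ is a product of linear forms $\alpha\xi+\beta\eta$. At $\zeta=0$, the value of such a form on $\omega_S$ is

$$\alpha\sum_{\text{color }2}\iota_v\kappa_v+\beta\sum_{\text{color }1}\iota_v\kappa_v .$$

For generic $\kappa$ this vanishes only if $\beta=0$ and $S\in U_1$, or $\alpha=0$ and $S\in U_2$. In those cases the value of the form is a constant multiple of $\zeta_S$.

*Type II.* Use the vectors with time component $\eta$ and spatial component $\xi\theta$, for a generic direction $\theta$. Then $P=i(\eta-\beta_0\xi^\nu)$ with $\beta_0\ne0$. Set

$$\omega_{D_v}=(\kappa_v,\ \beta_0\kappa_v^\nu+\zeta_v).$$

By weighted homogeneity, $Q$ is a constant times a product of factors $\xi$ and $\eta-\beta\xi^\nu$. At $\zeta=0$, their values on $\omega_S$ are

$$\sum_v\iota_v\kappa_v\qquad\text{and}\qquad\beta_0\sum_v\iota_v\kappa_v^\nu-\beta\Big(\sum_v\iota_v\kappa_v\Big)^\nu .$$

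The first polynomial in $\kappa$ is nonzero. Since $\nu\ge2$, the second is zero only if $S=D_v$ for some $v$ and $\beta=\beta_0$. In that case the factor equals $\zeta_v$.

In both types, there is therefore a polydisc $\Delta$ around $\zeta=0$ with the following property. Call a holomorphic function without zeros in $\Delta$ a *unit*.

> If $S$ is not resonant, then $P(\omega_S)$ and $Q(\omega_S)$ are units. If $S$ is resonant, each of them is a unit times a positive power of $\zeta_S$.

Take a torus $|\zeta_v|=3^v\rho$, $v=1,\dots,N$, inside $\Delta$. No $\zeta_S$ vanishes on it, because the variable of largest index dominates. Put

$$\Pi=\prod_{S\in T_\Gamma}P(\omega_S),$$

except in type I, Case B, where the product is taken over $T^*$. For a rational function $\sigma$ whose denominator is a product of factors $Q(\omega_S)$, let $\Lambda(\sigma)$ be the mean value of $\Pi\sigma$ over the torus.

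**Lemma 4.** *If $T$ is not full, then $\Lambda\big(H/\prod_{S\in T}Q(\omega_S)^q\big)=0$ for every polynomial $H$ and every $q\ge0$.*

**Proof.** The function to be averaged equals $\zeta_1\cdots\zeta_N$ times a holomorphic function, divided by powers of the forms $\zeta_S$ with $S\in T$ resonant.

Linear forms with different largest indices are independent. Since $T$ is not full, some $v$ is not the largest index of any of these forms. Fix the other variables on their circles. Each denominator then either does not involve $\zeta_v$, or is dominated by a variable of larger index. So the function is holomorphic on the disc $|\zeta_v|\le3^v\rho$ and vanishes at its center. Its mean value is zero. □

### 3.6. The Residue of the Exact Solution

Let $u=u(y,b)$ be the small solution of

$$Lu+f(\cdot,y+u)-f(\cdot,y)=b .$$

Let $u_S$ be its mixed derivative at $(\bar y,0)$ in the directions $\chi e_{\{v\}}$, $v\in S$. These now perturb $b$ for $v\in R$, and $y$ for $v\in Y$. Since $x=y+u(y,\varepsilon r)$ and $|R|=p$, we have $x_{V,p}=p!\,u_V$. The assumption $E_p\equiv0$ thus gives $x^+_{V,p}=p!\,u_V$.

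By uniqueness, the coefficients at $z_0$ of any expansions of the two sides agree on $\mathcal W$. Hence they agree as rational functions of $\omega$. By Lemmas 2 and 3, no family of $x^+$ is full. Lemma 4 now shows that

$$\Lambda\ \text{annihilates every coefficient at }z_0\text{ of the expansion of }u_V. \tag{6}$$

We compute one coefficient and contradict (6).

Since $u(y,0)=0$, we have $u_S=0$ when $S\cap R=\emptyset$. For other $S$, the chain rule gives

$$F'(\bar y)u_S=b_S-\sum f^{(|S_0|+l)}(\cdot,\bar y)\prod_{v\in S_0}\chi e_{\{v\}}\prod_{i=1}^lu_{S_i}. \tag{7}$$

Here $b_S=\chi e_S$ if $S$ is a singleton in $R$, and $b_S=0$ otherwise. The sum runs over the sets $S_0\subset S\cap Y$ and the unordered partitions $\{S_1,\dots,S_l\}$ of $S\setminus S_0$, with $l\ge1$ and $|S_0|+l\ge2$.

Iterating (7) writes $u_V$ as a sum with one summand for each family $T$ that includes $V$ and whose minimal members are exactly the singletons in $R$. By (5), this summand has an expansion in $T$-terms. At $z_0$, its leading term is

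$$\lambda^{-\nu|T|}\,e_V\,\frac{W(T)}{\prod_{S\in T}P(\omega_S)}. \tag{8}$$

The weight $W(T)$ has one factor $-f^{(j+l)}(z_0,\bar y(z_0))$ for each nonminimal member $S$. Here $l$ is the number of maximal members properly contained in $S$, and $j$ is the number of labels of $S$ outside them.

**Case A.** Let $\sigma$ be the coefficient of $\lambda^{-\nu N}e_V$ at $z_0$. Families with more than $N$ members do not contribute to it. By Lemma 4, only full families contribute to $\Lambda(\sigma)$. So the contributing families have exactly $N$ members, all resonant, and they contribute through (8). The weight $W(T_\Gamma)$ has $p-1$ factors $-f'''$, and its other factors are $-f''$. It is therefore nonzero.

In type II, the only contributing family is $T_\Gamma$, and $\Lambda(\sigma)=W(T_\Gamma)\ne0$.

In type I, Lemma 3 shows that the contributing families are the bases of $\mathbb R^N$ contained in $T^*$. They are obtained by deleting, for each internal node $n$, one of the three sets $C_{n'}$, $C_{n''}$, $C_{n'}\cup C_{n''}$. Each choice produces exactly one factor $-f'''$ per internal node, so all these families have weight $W(T_\Gamma)$. Writing $K'=\omega_{C_{n'}}=(\zeta',\kappa')$ and $K''=\omega_{C_{n''}}=(\zeta'',\kappa'')$, we obtain

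$$\Lambda(\sigma)=W(T_\Gamma)\prod_{n\text{ internal}}\operatorname{mean}\Big(1+\frac{P(K')+P(K'')}{P(K'+K'')}\Big).$$

The mean splits into a product because different nodes involve different variables.

Suppose that $\zeta'$ has the smaller radius, and let $\xi^\alpha$ be the exact power of $\xi$ dividing $P$. The factor is holomorphic in $\zeta'$ on its disc, so we may set $\zeta'=0$. Then $P(K')=0$, and the powers of $\zeta''$ cancel. The remaining function is holomorphic in $\zeta''$, and its value at $\zeta''=0$ is

$$1+\Big(\frac{\kappa''}{\kappa'+\kappa''}\Big)^{\nu-\alpha}>0 .$$

Thus $\Lambda(\sigma)\ne0$.

**Case B.** Only families with $j+l=2$ at every nonminimal member occur. Adding the singletons in $Y$ to such a family gives a binary tree with $N$ leaves. Hence all these families have $N+p-1$ members and the same weight $W=(-f'')^{N-1}\ne0$. The leading coefficient is

$$\sigma=W\sum_T\prod_{S\in T}P(\omega_S)^{-1}.$$

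In type I, $T^*$ is one of these families, and all its members are resonant. If $T$ is full, Lemma 3 shows that no member of $T\setminus T^*$ is resonant. Therefore

$$\frac{\Pi}{\prod_{S\in T}P(\omega_S)}=\frac{\prod_{S\in T^*\setminus T}P(\omega_S)}{\prod_{S\in T\setminus T^*}P(\omega_S)}$$

is holomorphic on $\Delta$, and its mean is its value at $\zeta=0$. This value is zero unless $T^*\subset T$, that is, unless $T=T^*$. So $\Lambda(\sigma)=W\ne0$.

In type II, the full families are obtained from $T_\Gamma$ by adding, for each internal node $n$, one of the sets $C_{n'}\cup C_{n''}$, $B_n\setminus C_{n'}$, $B_n\setminus C_{n''}$. None of these sets is resonant. With $K=\omega_{B_n}$, $K'=\omega_{C_{n'}}$ and $K''=\omega_{C_{n''}}$, we get

$$\Lambda(\sigma)=W\prod_{n\text{ internal}}\Big(\frac1{P(K'+K'')}+\frac1{P(K-K')}+\frac1{P(K-K'')}\Big)\Big|_{\zeta=0}.$$

Let $\kappa,\kappa',\kappa''$ be the $\xi$-coordinates of $K,K',K''$. At $\zeta=0$,

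$$P(K-K')=i\beta_0\big(\kappa^\nu-\kappa'^{\,\nu}-(\kappa-\kappa')^\nu\big),$$

whose modulus tends to infinity with $\kappa$. The same holds for $P(K-K'')$, while $P(K'+K'')$ does not depend on $\kappa$. Each factor is thus a nonzero rational function of the constants, and $\Lambda(\sigma)\ne0$ for a generic choice of them.

In every case (6) is contradicted. This completes the proof of Theorem 1(a). □

## 4. Examples

**Example 1 (equations covered).** Consider the cubic Klein–Gordon equation

$$x_{tt}-x_{zz}+\alpha x-\gamma x^3=g,\qquad\gamma\ne0,$$

on a bounded time interval, with periodic conditions in space and prescribed Cauchy data. It is of type I. Condition (C$_2$) follows from the standard energy estimates, and (C$_3$) holds for every $y\not\equiv0$.

Theorem 1 also covers the sine-Gordon equation with the same side conditions. It covers the Dirichlet problems for $-\Delta x+f(x)=g$ and $\Delta^2x+f(x)=g$ near any nondegenerate solution satisfying (C$_3$). Fisher's equation and the Allen–Cahn equation, with periodic conditions and prescribed initial data, are of type II.

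More generally, every real second-order operator with constant coefficients satisfies (C$_1$) in suitable linear coordinates, unless it differentiates in one direction only. If its principal part has rank at least two, it is of type I. If the rank is one and there is a transversal first-order term, it is of type II.

**Example 2 (the Newton–Jarratt-like method).** In (2), each application of $A$ is one solve with $F'(x)$. The method therefore has schedule $(2m)$.

Let $x-x^*=O(\varepsilon)$ and $K=F'(x)^{-1}F''(x)[c,\cdot\,]$. Then $A=I-\frac23K+O(\varepsilon^2)$, so $y_1$ agrees with Chebyshev's third-order step up to $O(\varepsilon^3)$. Moreover,

$$\tfrac12(5I-3A)F'(x)^{-1}F'(x^*)=(I+K)(I-K)+O(\varepsilon^2)=I+O(\varepsilon^2),$$

so each later step adds two orders. By Theorem 1, the order $2m+1$ is exact under (C$_1$)–(C$_3$), and no scheme with the same schedule improves on it. The plain frozen-derivative method reaches the same order with the same number of solves. Table 1 shows what further factorizations can give.

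**Table 1.** Maximal order with $2m$ rounds of solves, from Corollary 1.

| $m$ | Method (2) | One stage | Two stages | Three stages | $2m$ stages |
|---|---|---|---|---|---|
| 2 | 5 | 5 | 9 | 12 | 16 |
| 3 | 7 | 7 | 16 | 27 | 64 |
| 4 | 9 | 9 | 25 | 48 | 256 |

**Example 3 (condition (C$_1$) cannot be dropped).** Consider the initial value problem for $x_{tt}+f(t,x)=g$. The correction $u=x-y$ has zero initial data, and $u$ and $u_t$ are $O(\varepsilon)$. Fix any $q\ge2$ and use Carleman's linearization [18].

The monomials $u^iu_t^{\,j}$ with $1\le i+j<q$ satisfy a linear first-order system, up to an error $O(\varepsilon^q)$. Its coefficients and right-hand side are formed from $\varepsilon r$ and the functions $f^{(l)}(\cdot,y)$. By Gronwall's inequality, solving this system once gives $u$ up to $O(\varepsilon^q)$. So the schedule $(1)$ allows every order for this ordinary differential equation. Of the two differential equations used for the comparison in [4], the theorem concerns the Klein–Gordon equation and makes no claim about the Lane–Emden equation.

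**Example 4 (gradient terms cannot be allowed in general).** Consider $\Delta x+|\nabla x|^2=g$ with $x=0$ on $\partial\Omega$. The Cole–Hopf substitution $w=e^x-1$ turns it into

$$(\Delta-g)w=g,\qquad w|_{\partial\Omega}=0 .$$

At $\varepsilon=0$ this operator is invertible, because $(\Delta-g)(e^y\phi)=e^{-y}\operatorname{div}(e^{2y}\nabla\phi)$. One solve and one pointwise operation therefore give the exact solution. Definition 1 admits such transformations, and Theorem 1 shows that under (C$_1$)–(C$_3$) they cannot gain even one order.

## 5. Conclusions

For the semilinear partial differential equations satisfying (C$_1$)–(C$_3$), the maximal order of a finite scheme with smooth rules and schedule $(s_1,\dots,s_k)$ is $\prod_i(s_i+1)$. The Newton–Shamanskii method attains it for every schedule, and the Newton–Jarratt-like method attains it for one factorization. Within this class, accelerators, higher derivatives, memory and auxiliary linear systems cannot raise the order obtained from a given schedule.

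The result concerns the local order for the differential equation itself. It does not compare error constants or convergence domains, where accelerators may still be useful. It also does not cover procedures whose number of operations grows as a mesh is refined, such as forming a full inverse matrix. Example 4 leads to a question that remains open here: which equations with gradient-dependent nonlinearities obey the same bound?
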